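# Pessimism Must Be Adaptive in Offline Reinforcement Learning with Black-Box Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) must avoid actions whose values the data leave undetermined. It can do so by modeling the behavior policy, or by refitting a critic against a changing actor. Penalized action noise injection suggests that a fixed change to the critic's loss could replace both. We prove that no loss can do this for general function classes.

Consider a learner that accesses a finite realizable class only by minimizing objectives of its choice, in $R$ adaptive rounds, with each objective coupling at most $k$ members of the class. For horizon $H$, $d$-dimensional actions, returns in $[0,1]$ and $\epsilon\le1/400$, matching the behavior policy within $\epsilon$ requires $Rk>Hd/(400\epsilon)$ in the worst case. The log-size of the hard class is polynomial in $Hd/\epsilon$ and only polylogarithmic in the dataset size and the number of parallel fits.

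With $2^d$ actions and a known initial distribution, we match this bound up to a constant, for critic classes when $H=1$ and for model classes at every horizon. Earlier actor-critic analyses use order $\epsilon^{-2}$ rounds. For $H=k=1$, a reference policy within KL divergence $D\ge1$ of the target policy makes the worst-case count $\Theta(D/\epsilon)$.

## 1 Introduction

Offline RL learns a policy from logged interaction. Many value functions fit the same log, and they can disagree sharply on out-of-distribution (OOD) actions. Pessimism handles this ambiguity and allows a learner to compete with every policy that the data cover (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021).

Two ways of obtaining this guarantee are known for general function classes. One stays close to a model of the behavior policy, in practice often a diffusion model (Wang et al., 2023). The other repeatedly refits a critic to expose the weaknesses of the current actor (Xie et al., 2021; Cheng et al., 2022).

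Oh and Lee (2025) ask whether the diffusion model is needed. Their Penalized Action Noise Injection (PANI) perturbs logged actions with a fixed noise distribution, lowers their regression targets, and otherwise trains as usual. This raises a broader question: can any choice of noise, penalty or loss deliver pessimism without a behavior model and without repeated refitting?

We give three results.

- **A lower bound for arbitrary objectives.** With black-box access to a finite class, the number of rounds times the number of jointly trained members must be $\Omega(Hd/\epsilon)$ in the worst case (Theorem 5.1). Every fit may be exact, and the behavior policy may be optimal.
- **Adaptive action noise injection.** Given the initial distribution, $O(H\log|\mathcal A|/\epsilon)$ fits suffice for one-step critic classes and for model classes of any horizon (Theorem 4.1).
- **The value of a behavior model.** In one-step problems, each nat of divergence between the target policy and a known reference policy costs $\Theta(1/\epsilon)$ rounds in the worst case (Corollary 6.2).

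## 2 Preliminaries

We use episodic Markov decision processes (MDPs) with horizon $H$, layered states, action space $\mathcal A$ and a known initial distribution $\rho$. The total reward of an episode lies in $[0,1]$, and $J(\pi)$ is its expectation under policy $\pi$. Logarithms are natural.

**Offline RL.** The dataset consists of $n$ independent episodes from an unknown behavior policy $\mu$. A Markov policy is *$C$-covered* if its state-action distribution at every step is at most $C$ times that of $\mu$. In particular, $\mu$ is $1$-covered.

Prior knowledge is a finite class $\mathcal F$ containing a true element $f^*$. It can be of two kinds.

- A *critic class* consists of functions $f(s,a)\in[0,1]$, and $f^*$ is the optimal $Q$-function. For $H=1$ we put $J_f(\pi)=\mathbb E_{s\sim\rho,a\sim\pi}f(s,a)$.
- A *model class* consists of kernels $P_f(r,s'\mid s,a)$ with densities against a common measure and with returns in $[0,1]$. Here $J_f(\pi)$ is the expected return in model $f$.

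The learner has a reference policy $\nu$, which is uniform when nothing is known about $\mu$. Let $D(\pi)$ be the largest expectation of $\sum_h\mathrm{KL}(\pi(\cdot|s_h)\|\nu(\cdot|s_h))$ when $\pi$ runs in a model from $\mathcal F$. For $H=1$ this is an expectation over $\rho$, so it is also defined for critic classes. For uniform $\nu$ on a finite action set, $D(\pi)\le H\log|\mathcal A|$.

**Definition 2.1 (Black-Box Learner).** An *objective of width $k$* ranks all $k$-tuples of critics or models, with ties allowed. Any real-valued loss is an example. A *fit* returns a best-ranked tuple in $\mathcal F^k$, with ties broken uniformly at random. The returned functions are then known everywhere.

An *$(R,k,M)$-learner* requests at most $M$ fits of width $k$ in each of $R$ rounds and then outputs a policy. Its objectives may depend on the dataset, its own randomness and the answers from earlier rounds. It knows an upper bound on $\log|\mathcal F|$, has no other access to $\mathcal F$, and has unlimited computation.

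Appendix A reviews **related work**.

## 3 Motivation

PANI trains a critic by minimizing
$$
\mathbb E_{(s,a,y)\sim\text{data},\;a'\sim q(\cdot|a)}\Big[\big(f(s,a')-y+\|a-a'\|^2\big)^2\Big],\tag{1}
$$
where $y$ is a Bellman target and $q$ is the noise distribution. For $H=1$, this is one fit of width one, whatever the noise and penalty. The same is true of the log-sum-exp loss of CQL (Kumar et al., 2020). An independently trained ensemble uses $M$ parallel fits. An ensemble with a joint diversity penalty uses width $k>1$.

One fit is enough when $H=1$ and $\mu$ is known. Fit $f_0$ by least squares and maximize $J_{f_0}$ over policies $\pi\le C\mu$. By Cauchy–Schwarz, the loss against any $C$-covered policy is at most $2\sqrt C\,\|f_0-f^*\|_{L^2(\rho\mu)}$.

When $\mu$ is unknown, the learner must discover OOD actions at new states through disagreement among members of $\mathcal F$. It is natural to hope that many randomized objectives would reveal all the relevant disagreement at once. We will show that they can all reveal the same small part of it.

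## 4 Adaptive Action Noise Injection

We first describe a method that attains the optimal number of rounds. It draws injected actions from the current actor and penalizes the actor wherever a later fit disagrees with the first.

For a one-step critic class, let $\mathcal L(f)$ be the mean squared error on the data, and let $f_0$ minimize it. For $t=1,\dots,T$, set
$$
\pi_t(a|s)\propto\nu(a|s)\exp\Big(\frac t4f_0(s,a)-\sum_{1\le i<t}|f_i(s,a)-f_0(s,a)|\Big),\tag{2}
$$
$$
f_t\in\arg\min_{f\in\mathcal F}\;\mathcal L(f)+\frac{\epsilon^2}{200C}\,\mathbb E_{s\sim\rho,\,a'\sim\pi_t}\Big[\Big(f(s,a')+\frac5{2\epsilon}\Big)^2\Big].\tag{3}
$$
Like (1), this is least squares on data augmented with penalized actions.

For a model class, let $\mathcal L$ be the negative log-likelihood per episode, and again let $f_0$ minimize it. Write $r_0$ for the mean reward of $f_0$, and $\ell_i(s,a)$ for the total variation distance between $P_{f_i}(\cdot|s,a)$ and $P_{f_0}(\cdot|s,a)$. Define
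$$
G_t=\frac t4r_0-\sum_{1\le i<t}\ell_i,\qquad
\Phi(G)=\max_\pi\mathbb E^{f_0}_\pi\sum_h\Big[G(s_h,a_h)-\mathrm{KL}\big(\pi(\cdot|s_h)\|\nu(\cdot|s_h)\big)\Big].\tag{4}
$$
Let $\pi_t$ be the soft-optimal policy attaining $\Phi(G_t)$, and let $f_t$ minimize $\mathcal L(f)+\frac{\epsilon}{20CH}J_f(\pi_t)$. Rule (2) is the case of (4) with $H=1$ and Bernoulli rewards.

In both cases, the output $\hat\pi$ draws $t\in\{1,\dots,T\}$ uniformly at the start of an episode and follows $\pi_t$.

**Theorem 4.1 (Upper Bound).** *Let $\mathcal F$ be a model class, or a critic class with $H=1$. Let $\epsilon,\delta\in(0,1)$, $C\ge1$, $D>0$, and*
$$
T=\lceil20D/\epsilon\rceil,\qquad n\ge7500\,CH^4\epsilon^{-2}\log(H|\mathcal F|/\delta).
$$
*With probability at least $1-\delta$, we have $J(\pi)-J(\hat\pi)\le\epsilon$ for every $C$-covered $\pi$ with $D(\pi)\le D$. The method uses $T+1$ fits of width one.*

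All the fits nearly agree on covered actions. Disagreement can therefore be penalized at a constant rate with little harm to a covered policy. This is why $1/\epsilon$ replaces the usual $1/\epsilon^2$. Appendix B gives the proof.

## 5 Lower Bound for Arbitrary Objectives

Our main result shows that neither a different loss nor parallel fitting can improve on this count.

**Theorem 5.1 (Pessimism Requires Adaptivity).** *Let $\mathcal A=[-1,1]^d$ or $\{-1,1\}^d$, with uniform $\nu$. Let $0<\epsilon\le1/400$, and let $H,n,R,k,M$ be positive integers with*
$$
Rk\le\frac{Hd}{400\,\epsilon}.
$$
*For every $(R,k,M)$-learner using $n$ episodes, there are an MDP, a behavior policy $\mu$ and a realizable class $\mathcal F$ such that*
$$
J(\mu)-\mathbb E\,J(\hat\pi)>\epsilon .
$$
*The instance has the following properties.*

1. *The policy $\mu$ is deterministic and optimal, and every logged episode has return $1$.*
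2. *The class can be taken to be either a model class or a critic class. As a critic class, it is affine in the action and closed under the Bellman optimality operator.*
3. $\log|\mathcal F|=O\big((Hd/\epsilon)^5\log^3(nMHd/\epsilon)\big)$.

By the third property, $n$ can far exceed the sample size in Theorem 4.1. The failure is therefore not caused by a shortage of data.

The hard class is a union of random *stages*. At a fraction of order $\epsilon/H$ of the states, a stage reveals one coordinate of the behavior action. A good policy needs order $Hd/\epsilon$ stages. The stages have the same distribution except for their sizes, which decrease.

The key step is that a larger stage almost always beats a smaller one under *any* objective chosen before either is seen (Lemma C.1). Each round thus exposes only the next $k$ stages. The required gap in size does not grow with the number of states, apart from logarithmic factors. Appendix C gives the proof, which also allows the learner to see the evaluation states before fitting.

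## 6 Rounds, Ensembles and Behavior Models

Call a learner *polynomial* if $n$ and $M$ are polynomial in $H,d,C,1/\epsilon$ and its bound on $\log|\mathcal F|$. It *competes* with $\pi$ if $J(\pi)-\mathbb EJ(\hat\pi)\le\epsilon$.

**Corollary 6.1 (Round Complexity).** *Let $\mathcal A=\{-1,1\}^d$, let $\nu$ be uniform, and let $\epsilon\le1/400$. For model classes, and for critic classes with $H=1$, the optimal worst-case number of rounds for a polynomial learner of width $k$ to compete with all $C$-covered policies is*
$$
\Theta\big(\lceil Hd/(k\epsilon)\rceil\big).
$$

Joint training can replace adaptivity, but a single round then needs an ensemble of size $\Omega(Hd/\epsilon)$. Polynomially many independently trained members cannot replace it.

**Corollary 6.2 (Value of a Behavior Model).** *Let $H=k=1$, $D\ge1$ and $\epsilon\le1/400$. In the worst case over action spaces, critic classes and reference policies, a polynomial learner needs $\Theta(D/\epsilon)$ rounds to compete with all $C$-covered policies having $D(\pi)\le D$.*

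The lower bound already holds for $\pi=\mu$, where $D(\mu)$ is the excess log-loss of $\nu$ as a behavior model. A more accurate generative model therefore saves rounds of critic training.

**Fixed noise distributions.** In the hard instance, every critic has maximum value $1$ at every logged state. Greedy Bellman targets are consequently the same for all critics, so repeated fitted $Q$-iteration with loss (1) amounts to one round. Theorem 5.1 then gives a worst-case loss above $1/400$ for every dataset size. This holds for any noise distribution and penalty, including ones chosen from the dataset, and for any method of extracting the actor.

## 7 Conclusion

For black-box function classes, pessimism cannot be built into a fixed training objective. Without a behavior model, order $Hd/\epsilon$ members of the class must be trained in dependence on one another, either sequentially or jointly. Adapting the injected actions attains this order for one-step critics, and its likelihood version does so for models.

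**Limitations.** The lower bound uses a random, nonconvex class and does not apply to methods that exploit a known parameterization. It does not predict that PANI fails on benchmarks. In our instance the ideal minimizer of (1) is $1-\|a'-\mu(s)\|^2$, so a class rich enough to contain it already contains a behavior model. The upper bound counts fits and does not charge for planning or sampling. For critic classes with $H>1$, we prove only the lower bound.

# Appendix

## A Related Works

**Offline RL.** Xie et al. (2021) and Zanette et al. (2021) alternate pessimistic evaluation with mirror descent. Their optimization error scales as $\sqrt{\log|\mathcal A|/T}$, and Cheng et al. (2022) develop a related method. These works handle multi-step critics, which our upper bound does not. Our fitting steps follow their pessimistic objectives and the model-based versions of Uehara and Sun (2022) and Rigter et al. (2022).

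Wang et al. (2024) reduce pessimism to supervised learning when the logging policy is known. Liu et al. (2026) prove statistical lower bounds under partial coverage, whereas our instances are statistically easy. We know of no earlier lower bound on the number of adaptive rounds needed for pessimism.

**Modified critic objectives.** PANI (Oh and Lee, 2025), CQL (Kumar et al., 2020) and EDAC (An et al., 2021) motivate Definition 2.1. Oh and Lee analyze the unrestricted minimizer of their loss. We study minimization over a class assumed only to contain the true value function.

**Parallel and oracle lower bounds.** Dividing a hypothesis class into successively revealed blocks is an idea used for parallel boosting (Karbasi and Larsen, 2024; Lyu et al., 2024; da Cunha et al., 2024). There an adversarial weak learner chooses which acceptable hypothesis to return. Our oracle must return an exact minimizer of an arbitrary objective, so the class itself has to enforce the order. Hazan and Koren (2016) study exact optimization oracles in online learning. Xun and Price (2026) and Kou and Wang (2026) bound the cost of sampling from an already trained diffusion model.

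**Techniques.** The actor update adapts optimistic exponential weights (Rakhlin and Sridharan, 2013), with a correction term in the spirit of Steinhardt and Liang (2014). Lemma C.1 combines the pivotality formula of Russo (1981) with a coordinatewise use of Pinsker's inequality, as in Marton (1986). The standard concentration inequalities used below are in Boucheron et al. (2013).

## B Adaptive Action Noise Injection

We first bound the regret against an arbitrary sequence of models and then control the fits. Write $J_t=J_{f_t}$, $\mathbb E^0=\mathbb E^{f_0}$ and $\Lambda_t=\sum_h\ell_t(s_h,a_h)$.

### B.1 Regret of the Actor

**Lemma B.1.** *For the policies defined by (4) and every $\pi$ with $D(\pi)\le D$,*
$$
J_0(\pi)-\frac1T\sum_{t=1}^TJ_t(\pi_t)\le\frac{4D}T+\frac4T\sum_{t=1}^T\mathbb E^0_\pi\Lambda_t .
$$

*Proof.* Run $\pi_t$ in $f_0$ and $f_t$, coupling the transitions maximally until they differ. Given agreement so far, they separate at step $h$ with probability $\ell_t(s_h,a_h)$.

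Separation at a step where the running sum of $\ell_t$, including that step, is at most $1$ has probability at most $\mathbb E^0_{\pi_t}\min(1,\Lambda_t)$. Any other separation implies $\Lambda_t>1$, whose probability has the same bound. Since $\min(1,x)\le2(1-e^{-x})$,
$$
J_0(\pi_t)-J_t(\pi_t)\le4\big(1-\mathbb E^0_{\pi_t}e^{-\Lambda_t}\big).\tag{5}
$$

Let $P_0$ be the transition operator of $f_0$. Backward induction with the Gibbs variational formula gives the soft Bellman equations (see Neu et al., 2017):
$$
V(s)=\log\mathbb E_{a\sim\nu}e^{G_t+P_0V},\qquad \pi_t=\nu\,e^{G_t+P_0V-V},\qquad\Phi(G_t)=\mathbb E_\rho V,
$$
with $V=0$ after the last step. Let $V'$ be the corresponding value for $G_t-\ell_t$. By Jensen's inequality,
$$
e^{V'(s)-V(s)}=\mathbb E_{a\sim\pi_t}e^{-\ell_t+P_0(V'-V)}\le\mathbb E_{a\sim\pi_t}\big[e^{-\ell_t}P_0e^{V'-V}\big].
$$
Iterate this, apply Jensen's inequality to $\rho$, and use (5) with $\log x\le x-1$:
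$$
\Phi(G_t-\ell_t)-\Phi(G_t)\le\log\mathbb E^0_{\pi_t}e^{-\Lambda_t}\le\tfrac14\big(J_t(\pi_t)-J_0(\pi_t)\big).
$$

Substituting $\pi_t$ into the definition of $\Phi(G_t-r_0/4)$ also gives
$$
\Phi(G_t)-\Phi(G_t-r_0/4)\le\tfrac14J_0(\pi_t).
$$
We have $G_{t+1}-r_0/4=G_t-\ell_t$ and $\Phi(0)=0$. The last two inequalities therefore telescope to
$$
\Phi(G_T-\ell_T)\le\frac14\sum_tJ_t(\pi_t).
$$
Substituting $\pi$ bounds the left side below by $\frac T4J_0(\pi)-\sum_t\mathbb E^0_\pi\Lambda_t-D$. ∎

### B.2 Proof of Theorem 4.1

Put $\zeta=\log(H|\mathcal F|/\delta)/n$, so that $\zeta\le\epsilon^2/(7500CH^4)$.

**One-step critics.** Let $\Delta_f=\|f-f^*\|_{L^2(\rho\mu)}$ and $\Delta_t=\Delta_{f_t}$. The excess squared loss of $f$ on one sample lies in $[-1,1]$. It has mean $\Delta_f^2$ and variance at most $4\Delta_f^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $f$ satisfies
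$$
\mathcal L(f)-\mathcal L(f^*)\ge\Delta_f^2-\sqrt{8\Delta_f^2\zeta}-\tfrac43\zeta\ge\tfrac12\Delta_f^2-6\zeta .
$$
In particular, $\Delta_0^2\le12\zeta$.

Set $\beta=\epsilon/(40C)$. Expanding the square in (3) and comparing $f_t$ with $f^*$ gives
$$
J_t(\pi_t)\le J(\pi_t)+\frac\epsilon5+\frac{6\zeta-\Delta_t^2/2}{\beta}.
$$
Apply Lemma B.1 to the Bernoulli models with means $f_t$. Coverage gives $J(\pi)-J_0(\pi)\le\sqrt C\Delta_0$ and $\mathbb E^0_\pi\Lambda_t\le\sqrt C(\Delta_t+\Delta_0)$. Also, $4\sqrt C\Delta_t-\Delta_t^2/(2\beta)\le8C\beta$. Hence
$$
J(\pi)-J(\hat\pi)\le\frac{4D}T+5\sqrt{12C\zeta}+8C\beta+\frac{6\zeta}\beta+\frac\epsilon5 .
$$
Each term is at most $\epsilon/5$.

**Models.** Now let $\Delta_f^2=\mathbb E_\mu\sum_h\mathrm{TV}(P_f,P_{f^*})^2(s_h,a_h)$. Write $\mathcal L_h$ for the contribution of step $h$ to $\mathcal L$. The inequality $\int\sqrt{pq}\le1-\mathrm{TV}(p,q)^2/2$ and the independence of episodes imply
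$$
\mathbb E\exp\Big(-\frac n2\big(\mathcal L_h(f)-\mathcal L_h(f^*)\big)\Big)\le\exp\Big(-\frac n2\,\mathbb E_\mu\mathrm{TV}(P_f,P_{f^*})^2(s_h,a_h)\Big).
$$
Apply Markov's inequality and a union bound over $(f,h)$. With probability at least $1-\delta$, every $f$ satisfies $\mathcal L(f)-\mathcal L(f^*)\ge\Delta_f^2-2H\zeta$. With $\beta=\epsilon/(20CH)$, it follows that
$$
\Delta_0^2\le2H\zeta,\qquad J_t(\pi_t)\le J(\pi_t)+(2H\zeta-\Delta_t^2)/\beta .
$$

Coverage and Cauchy–Schwarz give $\mathbb E_\pi\sum_h\mathrm{TV}(P_f,P_{f^*})\le\sqrt{CH}\,\Delta_f$. By coupling, the episode laws of $\pi$ in $f_0$ and $f^*$ are within $\sqrt{CH}\,\Delta_0$ in total variation. Since $0\le\Lambda_t\le H$,
$$
J(\pi)-J_0(\pi)\le\sqrt{CH}\,\Delta_0,\qquad\mathbb E^0_\pi\Lambda_t\le\sqrt{CH}\big(\Delta_t+(H+1)\Delta_0\big).
$$
Lemma B.1 and the bound $4\sqrt{CH}\Delta_t-\Delta_t^2/\beta\le4CH\beta$ now yield
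$$
J(\pi)-J(\hat\pi)\le\frac{4D}T+9H^2\sqrt{2C\zeta}+4CH\beta+\frac{2H\zeta}\beta .
$$
Again each term is at most $\epsilon/5$. ∎

## C Lower Bound for Arbitrary Objectives

### C.1 Larger Random Classes Win Under Every Objective

This subsection proves the comparison that hides the later stages.

Let $S$ and $\Sigma$ be finite sets. For each $s\in S$, let $\omega_s(x,z)>0$ be weights on $x\in\Sigma$ that are smooth in $z\in\mathbb R$ and satisfy
$$
|\partial_z\log\omega_s(x,z)|\le L
$$
for some $L\ge1$. Normalize them to distributions $W_s(\cdot|z)$. For $z\in\mathbb R^S$, put $W_z=\bigotimes_sW_s(\cdot|z_s)$.

A *cloud of log-size $\theta$* is a random subset of $\Sigma^S$ generated in two steps. First draw $z\sim\mathcal N(0,I)$. Then take the first $\mathrm{Poisson}(e^\theta)$ terms of an i.i.d. sequence from $W_z$.

**Lemma C.1 (Cloud Comparison).** *Let $\Psi$ map subsets of $\Sigma^S$ to $\mathbb R\cup\{\infty\}$ and be nonincreasing under inclusion. Let $\Pi,\Pi'$ be independent clouds of log-sizes $\theta,\theta'\ge0$. If $\kappa\ge1$ and*
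$$
\sqrt\theta\ge\sqrt{\theta'}+5L\sqrt\kappa,
$$
*then $\Pr[\Psi(\Pi')<\Psi(\Pi)]\le4e^{-\kappa}$.*

*Proof.* Let $c$ be the smallest value of $\Psi$ with $\Pr[\Psi(\Pi')\le c]>2e^{-\kappa}$. Then $\Pr[\Psi(\Pi')<c]\le2e^{-\kappa}$. The family $\mathcal U=\{B:\Psi(B)\le c\}$ is nonempty and closed under taking supersets. It suffices to prove $\Pr[\Pi\notin\mathcal U]\le2e^{-\kappa}$, and we may assume $\emptyset\notin\mathcal U$.

*Step 1: a threshold for each $z$.* Let $P(z,u)$ be the probability, given $z$, that a cloud $B$ of log-size $u$ belongs to $\mathcal U$. Each $x\in\Sigma^S$ belongs to $B$ independently with probability $1-e^{-\lambda_x}$, where $\lambda_x=e^uW_z(x)$. Differentiation gives
$$
\frac{\partial P}{\partial\lambda_x}=\iota_x:=\Pr\big[B\notin\mathcal U,\ B\cup\{x\}\in\mathcal U\mid z\big].
$$
The Efron–Stein inequality bounds a variance by the sum of the expected conditional variances in each independent coordinate. Here it reads
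$$
P(1-P)\le\sum_x(1-e^{-\lambda_x})\iota_x\le\sum_x\lambda_x\iota_x=\partial_uP.\tag{6}
$$
Thus $\log\frac P{1-P}$ increases in $u$ at rate at least one. There is a unique $g(z)$ with $P(z,g(z))=1/2$, and
$$
P(z,g(z)-\kappa)\le e^{-\kappa},\qquad P(z,g(z)+\kappa)\ge1-e^{-\kappa}.\tag{7}
$$
The function $g$ is smooth by the implicit function theorem. Since $\emptyset\notin\mathcal U$, we have $P(z,u)\le e^u$, and hence $g\ge-\log2$.

*Step 2: the square root of the threshold is Lipschitz.* At $u=g(z)$, define the probability distribution $Q(x)=\lambda_x\iota_x/\partial_uP$. By (6), $\partial_uP\ge1/4$. Since $\iota_x\le1$, it follows that $Q\le4e^gW_z$, and so
$$
\mathrm{KL}(Q\|W_z)\le g+2 .
$$
Let $Q_s$ be the marginals of $Q$. Implicit differentiation gives
$$
\partial_{z_s}g=-\mathbb E_Q\,\partial_{z_s}\log W_z=\mathbb E_{W_s}\partial_z\log\omega_s-\mathbb E_{Q_s}\partial_z\log\omega_s .
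$$
Therefore $|\partial_{z_s}g|\le L\|Q_s-W_s\|_1$. Apply Pinsker's inequality and the superadditivity of relative entropy against a product measure:
$$
\|\nabla g\|^2\le2L^2\sum_s\mathrm{KL}(Q_s\|W_s)\le2L^2\,\mathrm{KL}(Q\|W_z)\le2L^2(g+2).
$$
Hence $\Gamma=\sqrt{g+2}$ is $(L/\sqrt2)$-Lipschitz, regardless of $|S|$.

*Step 3: concentration.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$. So $\Gamma$ deviates from its mean by more than $L\sqrt\kappa$ with probability at most $e^{-\kappa}$ in each direction.

Suppose that $\mathbb E\Gamma\ge\sqrt{\theta'+\kappa+2}+L\sqrt\kappa$. Then $g\ge\theta'+\kappa$ with probability at least $1-e^{-\kappa}$. By (7), $\Pr[\Pi'\in\mathcal U]\le2e^{-\kappa}$, which contradicts the choice of $c$.

Consequently, with probability at least $1-e^{-\kappa}$,
$$
\Gamma\le\sqrt{\theta'}+\sqrt{3\kappa}+2L\sqrt\kappa,
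\qquad\text{and so}\qquad
g+\kappa\le(\Gamma+\sqrt\kappa)^2\le\theta .
$$
By (7), $\Pr[\Pi\notin\mathcal U]\le2e^{-\kappa}$. ∎

### C.2 The Hard Instances

We now build a random class as a union of clouds. Set
$$
\alpha=\frac{400\epsilon}H,\qquad p=\frac{\epsilon}{40nHd},\qquad L=\frac{5d}\alpha\log\frac1p,
$$
$$
m=Rk+1,\qquad\kappa=m+\log\frac{40m^3M}\epsilon .
$$
The hypotheses of Theorem 5.1 give $H\alpha\le1$ and $Rk\le d/\alpha$.

**Environments.** Each layer has $4n$ live states and a dead state. Let $S$ be the set of all live states, and let $\rho$ be uniform on the live states of the first layer. Put $\Sigma=\{0,\pm e_1,\dots,\pm e_d\}$. For $x\in\Sigma^S$, define
$$
f_x(s,a)=\begin{cases}1,&x_s=0,\\[2pt] (1+\langle x_s,a\rangle)/2,&x_s\ne0,\end{cases}
$$
and let $f_x=0$ at dead states.

In the MDP associated with $x$, the agent survives a step with probability $f_x(s,a)$ and then moves to a uniform live state of the next layer. Otherwise it stays dead for the rest of the episode. The only reward is $1$ for surviving step $H$.

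At every live state, $\max_af_x(s,a)=1$. Hence $f_x$ is the optimal $Q$-function of its own MDP, and critics and models are in one-to-one correspondence. For the same reason, the true Bellman optimality operator sends every $f_x$ to $f^*$. This proves property 2.

**Behavior.** Draw $\mu(s)\in\{-1,1\}^d$ uniformly and independently for each $s\in S$.

**Stages.** Divide $[0,\alpha]$ into equal intervals $I_1,\dots,I_d$. Choose smooth functions $b_j:\mathbb R\to[0,1]$ that vanish outside the interior of $I_j$, equal $1$ on its middle half, and satisfy $|b_j'|\le5d/\alpha$. Define
$$
\omega_s(0,z)=1,\qquad\omega_s\big(\mu_j(s)e_j,z\big)=p^{1-b_j(z)},\qquad\omega_s\big(-\mu_j(s)e_j,z\big)=p.\tag{8}
$$
These weights satisfy the condition of Section C.1 with the chosen $L$. They depend on $\mu_j(s)$ only when $z\in I_j$.

Given $\mu$, draw independent clouds $\Pi_1,\dots,\Pi_m$, with latent vectors $z^1,\dots,z^m$ and log-sizes
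$$
\theta_t=25L^2\kappa\,(m+1-t)^2 .
$$
Let $\mathcal F=\{f_x:x\in\bigcup_t\Pi_t\}$. Let $x^*$ be the first term of the i.i.d. sequence defining $\Pi_m$, and put $f^*=f_{x^*}$.

**Good instances.** Call the instance *good* if the following three conditions hold.

- No $x^*_s$ equals $-\mu_j(s)e_j$ for any $j$. This fails with probability at most $4nHdp=\epsilon/10$.
- $\Pi_m$ is nonempty. This fails with probability $\exp(-e^{\theta_m})\le\epsilon/10$.
- $|\mathcal F|\le10me^{\theta_1}/\epsilon$. This fails with probability at most $\epsilon/10$, by Markov's inequality.

A good instance is realizable and has $f^*(s,\mu(s))=1$ at every live state, which gives property 1. Property 3 follows from $\theta_1=25L^2\kappa m^2$ and $m\le2d/\alpha$.

### C.3 Each Round Reveals at Most $k$ Stages

We compare the real interaction with one that never consults the last stage.

Draw in advance the uniform live states $s_1,\dots,s_H$ that the evaluation episode will visit while it survives, and show them to the learner. This can only help the learner. Its output then amounts to possibly random actions $\hat a_1,\dots,\hat a_H$, with conditional expected return $\prod_hf^*(s_h,\hat a_h)$.

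Implement tie-breaking by giving each fit an independent random order on the finite set $(\Sigma^S)^k$. Each objective is then a strict ranking.

In the *ideal run*, the dataset consists of $n$ surviving episodes with uniform live states and actions $\mu(s)$. Fits in round $r$ use only $\Pi_1\cup\dots\cup\Pi_{rk}$, with a fixed default answer if that union is empty. On a good instance, we couple the real and ideal runs to have the same dataset and randomness.

**Lemma C.2.** *With probability at least $1-\epsilon/10$, every objective in the ideal run has the same best rank over its permitted stages as over all $m$ stages.*

*Proof.* Fix a fit in round $r$. Condition on $\mu$, the dataset, the evaluation states, the learner's randomness, the tie-breaking orders and the first $(r-1)k$ stages. The objective is now fixed, and the remaining stages are still independent clouds.

For $B\subseteq\{1,\dots,m\}$, let $\mathrm{opt}(B)$ be the best rank of a tuple drawn from the stages in $B$, or $\infty$ if there is none. Take $(r-1)k<t<t'\le m$ and a set $B$ containing neither $t$ nor $t'$. Condition further on the stages in $B$. The best rank obtainable after adding a set of functions is nonincreasing in that set. Lemma C.1 therefore gives
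$$
\mathrm{opt}(B\cup\{t\})\le\mathrm{opt}(B\cup\{t'\})\tag{9}
$$
except with probability $4e^{-\kappa}$. There are at most $mM$ fits and $2^mm^2$ triples $(B,t,t')$. So (9) holds for all of them except with probability $4\cdot2^mm^3Me^{-\kappa}\le\epsilon/10$.

On this event, take an optimal tuple over all stages. It needs at most $k$ stages beyond the first $(r-1)k$. If one of these has index above $rk$, then some stage in $\{(r-1)k+1,\dots,rk\}$ is not among them. By (9), exchanging the two stages does not worsen the best rank. Repeating the exchange removes every index above $rk$. ∎

On a good instance and the event of Lemma C.2, induction over the rounds shows that the real and ideal runs coincide.

### C.4 Proof of Theorem 5.1

It remains to show that the first $Rk$ stages do not contain enough information.

The standard Gaussian density lies between $0.24$ and $0.4$ on $[0,1]$. Call $(h,j)$ *hidden* if $s_h$ is absent from the dataset and $z^t_{s_h}\notin I_j$ for every $t\le Rk$. Then
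$$
\Pr[(h,j)\text{ is hidden}]\ge\frac34\Big(1-\frac{0.4\,Rk\,\alpha}d\Big)\ge0.45 .
$$
Condition on the dataset states, the evaluation states and $z^1,\dots,z^{Rk}$. If $(h,j)$ is hidden, then by (8) neither the dataset nor the law of the first $Rk$ stages involves $\mu_j(s_h)$. This sign is therefore uniform and independent of the ideal output. Consequently,
$$
\mathbb E\,\frac{1-\mu_j(s_h)\,\hat a_{h,j}}2\ge0.225 .\tag{10}
$$

Given $\mu$, the vector $x^*$ has independent coordinates and is independent of the ideal run. The weights in (8) sum to at most $3$, so
$$
\Pr[x^*_s=\mu_j(s)e_j\mid\mu]\ge\frac{0.24}3\cdot\frac\alpha{2d}=\frac\alpha{25d},
\qquad
\Pr[x^*_s\ne0\mid\mu]\le0.4\alpha+2dp\le\frac\alpha2 .
$$
For each $(h,j)$, consider the event that $x^*_{s_h}=\mu_j(s_h)e_j$ and $x^*_{s_i}=0$ for all $i\ne h$. These $Hd$ events are disjoint. Given $\mu$ and the ideal run, each has probability at least
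$$
\frac\alpha{25d}\Big(1-\frac{H\alpha}2\Big)\ge\frac\alpha{50d}.
$$
On the event indexed by $(h,j)$, the return falls short of $1$ by exactly $(1-\mu_j(s_h)\hat a_{h,j})/2$. By (10), the ideal run satisfies
$$
\mathbb E\Big[1-\prod_hf^*(s_h,\hat a_h)\Big]\ge Hd\cdot\frac\alpha{50d}\cdot0.225=1.8\,\epsilon .
$$

The shortfall lies in $[0,1]$. Except with probability $0.4\epsilon$, the instance is good and the two runs coincide. The real shortfall, multiplied by the indicator of a good instance, thus has expectation at least $1.4\epsilon$. Some good instance therefore has expected shortfall greater than $\epsilon$. On that instance $J(\mu)=1$, which proves the theorem. ∎

### C.5 Proofs of the Corollaries

*Proof of Corollary 6.1.* Give a polynomial learner the bound $b$ on $\log|\mathcal F|$. With the other parameters fixed, the size bound in Theorem 5.1 grows as $O(\log^3b)$. It is at most $b$ once $b$ is large enough, so the hard instance is admissible. This forces $Rk>Hd/(400\epsilon)$.

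For the upper bound, apply Theorem 4.1 with accuracy $\epsilon/2$, failure probability $\epsilon/2$ and $D=Hd\log2$. One fit of width $k$ can perform $k$ consecutive fits of that method. It ranks tuples lexicographically by the successive losses, computing each loss from the preceding entries of the tuple. Thus $\lceil(T+1)/k\rceil$ rounds suffice. ∎

*Proof of Corollary 6.2.* The upper bound again follows from Theorem 4.1. For the lower bound, repeat the argument above with $H=1$, $d=\lfloor D/\log2\rfloor\ge D/2$ and uniform $\nu$ on $\{-1,1\}^d$. The behavior policy is $1$-covered and has $D(\mu)=d\log2\le D$. ∎
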